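# A short convergence proof for the inexact modified Newton-type iteration method for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Chen and Han proved a one-step error estimate for the inexact modified Newton-type (IMN) iteration method, applied to a solvable system of generalized absolute value equations (GAVE) with an invertible inner coefficient matrix. Global linear convergence follows when the constant in the estimate is less than one. This note proves their theorem, with the same constant, by one substitution in the stopping rule followed by the triangle inequality. The same computation gives linear convergence in a weighted norm whenever the Lipschitz bound $q$ of the exact iteration and the tolerance $\theta\ge 0$ satisfy $\theta<(1-q)/(1+q)$. A scalar example shows that no larger threshold depending only on $q\in(0,1)$ is possible.

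**2000 Mathematics Subject Classification.** 65F10, 65H10, 90C30

**Keywords.** Generalized absolute value equations; Inexact modified Newton-type method; Linear convergence; Weighted norm.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider the generalized absolute value equations (GAVE)

$$
F(x):=Ax-B|x|-b=0. \tag{1.1}
$$

Such systems go back to Rohn [7] and are closely related to linear complementarity problems [5].

Wang, Cao and Chen [9] proposed the modified Newton-type (MN) iteration method for GAVE (1.1), which solves a linear system with a fixed matrix $A+\Omega$ at each step. Yu, Chen and Han [10] allowed this system to be solved approximately. Their main result [10, Theorem 3.1] is an error estimate and a convergence condition for the resulting inexact MN (IMN) iteration method.

Their proof follows the analysis of the inexact semi-smooth Newton method by Bello Cruz, Ferreira and Prudente [2]. It introduces a family of inexact iteration maps and expands both the new error and $F(x)$ in terms of a linearization remainder. The remainder and $F(x)$ are then estimated separately, and the estimates are combined. The later extension to matrix splittings [11] keeps this argument, and we know of no shorter proof in the literature.

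The proof given here does not linearize or estimate $F$. Both sides of the stopping rule are residuals of the same linear system. Once the origin is moved to a solution, the rule is therefore already a recurrence for the error, and the triangle inequality finishes the proof.

Several ingredients have precedents. Stopping rules that compare two residuals of one linear system are discussed for Picard iterations by Birken [3]. The closest calculation occurs in the analysis of Picard–HSS methods by Bai and Yang [1], Salkuyeh [8], and Miao, Xiong and Wen [6]. A factor of the form $\theta+(1+\theta)q$ and the threshold $(1-q)/(1+q)$ already appear in that setting; see [6, Theorem 1]. There $\theta$ is the norm of a power of an inner iteration matrix, whereas the IMN method accepts any vector that passes a residual test. Finally, Theorem 3.2 borrows from Dembo, Eisenstat and Steihaug [4] the idea of weighting the error by the Jacobian, whose role is played here by $A+\Omega$.

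Section 2 recalls the method. Section 3 contains the proof and its consequences. Section 4 gives two examples on sharpness, and Section 5 concludes.

**Notations.** We write $|x|$ for the componentwise absolute value, $I$ for the identity matrix, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Since $\bigl||s|-|t|\bigr|\le|s-t|$ for real $s,t$, we have $\||x|-|y|\|\le\|x-y\|$ for $x,y\in\mathbb R^n$.

## 2 Inexact modified Newton-type iteration method

Fix $\Omega\in\mathbb R^{n\times n}$ and put

$$
P:=A+\Omega,\qquad L:=\|B\|+\|\Omega\|.
$$

In [10] the matrix $\Omega$ is positive semi-definite, but this will not be needed. At the iterate $x^k$, the MN method solves

$$
Px=c^k,\qquad\text{where}\quad c^k:=\Omega x^k+B|x^k|+b.
$$

The IMN method requires only that $\|Px^{k+1}-c^k\|\le\theta\|F(x^k)\|$. Since $F(x^k)=Px^k-c^k$, it can be stated as follows.

**Algorithm 2.1** ([10, Algorithm 2.2]). *(The IMN iteration method)* Let $P$ be invertible, $x^0\in\mathbb R^n$ and $\theta\in[0,1)$. For $k=0,1,2,\ldots$, choose any $x^{k+1}$ with

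$$
\|Px^{k+1}-c^k\|\le\theta\,\|Px^k-c^k\|. \tag{2.1}
$$

## 3 Convergence analysis

We begin with the main theorem of [10].

**Theorem 3.1** ([10, Theorem 3.1]; see also [11, Theorem 3.1]). *Let $P=A+\Omega$ be invertible, let $\theta\in[0,1)$, and let $x^*$ solve GAVE (1.1). Then Algorithm 2.1 is well defined for every $x^0\in\mathbb R^n$, and every sequence it generates satisfies*

$$
\|x^{k+1}-x^*\|\le\sigma\,\|x^k-x^*\|,\qquad k=0,1,2,\ldots, \tag{3.1}
$$

*where $\sigma:=\|P^{-1}\|\,[\theta(\|P\|+L)+L]$. In particular, $\{x^k\}$ converges linearly to $x^*$ if $\sigma<1$, that is, if*

$$
\|(A+\Omega)^{-1}\|\,\bigl[\theta\bigl(\|A+\Omega\|+\|B\|+\|\Omega\|\bigr)+\|B\|+\|\Omega\|\bigr]<1. \tag{3.2}
$$

**Proof.** The vector $P^{-1}c^k$ passes the test (2.1), so a next iterate always exists. Put $e^k:=x^k-x^*$. Since $Px^*=\Omega x^*+B|x^*|+b$, the vector

$$
h:=c^k-Px^*=\Omega e^k+B(|x^k|-|x^*|)
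$$

satisfies $\|h\|\le L\|e^k\|$. The test (2.1) reads $\|Pe^{k+1}-h\|\le\theta\|Pe^k-h\|$, so the triangle inequality gives

$$
\|Pe^{k+1}\|\le\theta\|Pe^k\|+(1+\theta)L\|e^k\|. \tag{3.3}
$$

Now (3.1) follows from $\|e^{k+1}\|\le\|P^{-1}\|\|Pe^{k+1}\|$ and $\|Pe^k\|\le\|P\|\|e^k\|$. $\square$

**Remark 3.1.** This argument replaces Definition 3.1, Lemma 3.1 and the proof of Theorem 3.1 in [10] together. Both proofs rest on the triangle inequality and the nonexpansiveness of $|\cdot|$, and $h$ equals the linearization remainder used in [10]. The saving comes from substituting directly into (2.1). The family of maps, the two expansions in terms of the remainder, and the chain of inequalities [10, (3.3)–(3.7)] give way to the bound on $h$ and the single inequality (3.3) above.

**Remark 3.2.** The method of [11] uses a splitting $A=M-N$, the coefficient matrix $\Omega+M$ and the right-hand side $(\Omega+N)x^k+B|x^k|+b$. This is Algorithm 2.1 with $\Omega+N$ in place of $\Omega$. Since no definiteness was assumed, the proof above also establishes [11, Theorem 3.1].

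The condition number $\kappa:=\|P\|\|P^{-1}\|$ enters the proof only in its last line. Measuring the error by $\|Pe^k\|$ instead gives convergence under a weaker hypothesis.

**Theorem 3.2.** *Let $P$ be invertible, $\theta\in[0,1)$ and $q:=\|P^{-1}\|L$. Suppose that*

$$
\rho:=\theta+(1+\theta)q<1,\qquad\text{or equivalently}\qquad\theta<\frac{1-q}{1+q}. \tag{3.4}
$$

*Then GAVE (1.1) has a unique solution $x^*$, and every sequence generated by Algorithm 2.1 satisfies, for all $k\ge0$,*

$$
\|P(x^{k+1}-x^*)\|\le\rho\,\|P(x^k-x^*)\|,\qquad \|x^k-x^*\|\le\kappa\rho^k\|x^0-x^*\|. \tag{3.5}
$$

**Proof.** The solutions of (1.1) are the fixed points of $x\mapsto P^{-1}(\Omega x+B|x|+b)$. This map is Lipschitz with constant $q<1$, so it has exactly one fixed point by Banach's contraction principle. Inserting $\|e^k\|\le\|P^{-1}\|\|Pe^k\|$ into (3.3) gives the first inequality in (3.5). Hence

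$$
\|e^k\|\le\|P^{-1}\|\,\rho^k\|Pe^0\|\le\kappa\rho^k\|e^0\|. \qquad\square
$$

**Remark 3.3.** Since $\sigma=\rho+\theta(\kappa-1)\ge\rho$, condition (3.2) implies (3.4). In terms of the tolerance, (3.2) requires $\theta<(1-q)/(\kappa+q)$, and (3.4) replaces $\kappa$ by $1$. Under (3.4) alone, however, the Euclidean error need not decrease at every step; see Example 4.2.

For a symmetric positive definite matrix and a scalar shift, the condition becomes explicit.

**Corollary 3.1.** *Let $A$ be symmetric positive definite with smallest eigenvalue $\mu_{\min}$. Let $\Omega=\omega I$ with $\omega\ge0$, $\tau=\|B\|$ and $\theta\in[0,1)$. If*

$$
\tau+\theta(2\omega+\mu_{\min}+\tau)<\mu_{\min}, \tag{3.6}
$$

*then the conclusions of Theorem 3.2 hold.*

**Proof.** Here $P$ is invertible and $q=(\omega+\tau)/(\omega+\mu_{\min})$. Multiplying $\rho<1$ by $\omega+\mu_{\min}$ shows that (3.4) is equivalent to (3.6). $\square$

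The condition in [10, Theorem 3.3] has the largest eigenvalue of $A$ in place of $\mu_{\min}$ on the left of (3.6). It is the corresponding special case of $\sigma<1$.

## 4 Examples

The first example shows that the threshold in (3.4) cannot be raised.

**Example 4.1.** Fix $q\in(0,1)$ and take $n=1$, $A=1$, $B=-q$, $\Omega=0$ and $b=1+q$. Then $P=1$, $L=q$, $\sigma=\rho$ and $x^*=1$. Whenever $x^k\ge0$, the test (2.1) reads

$$
|e^{k+1}+qe^k|\le\theta(1+q)|e^k|.
$$

If $\rho\le1$, the sequence $x^k=1+(-\rho)^k$ is nonnegative. It passes the test with equality, because $\rho-q=\theta(1+q)$. Thus the factor $\sigma=\rho$ is attained at every step.

For $\theta=(1-q)/(1+q)$ this sequence is $2,0,2,0,\ldots$, which does not converge. It remains admissible for every larger tolerance.

The second example shows that the condition number cannot be removed from the one-step Euclidean estimate (3.1).

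**Example 4.2.** Take $n=2$, $A=\operatorname{diag}(1,t)$ with $t\ge1$, $B=\Omega=0$, $b=0$ and $\theta\in(0,1)$. Then $x^*=0$, $\rho=\theta$ and $\sigma=\theta t$. The step from $x^0=(0,1)^\top$ to $x^1=(\theta t,0)^\top$ satisfies (2.1) and gives equality in (3.1). For $t>1/\theta$, the Euclidean error grows at this step and (3.2) fails. Nevertheless, every IMN sequence converges by Theorem 3.2.

## 5 Conclusions

The convergence theorem of Yu, Chen and Han follows by centering the stopping rule at a solution and applying the triangle inequality. The resulting inequality (3.3) gives their estimate in the Euclidean norm. In the norm $x\mapsto\|(A+\Omega)x\|$, it gives linear convergence for $0\le\theta<(1-q)/(1+q)$, a threshold that is optimal as a function of $q\in(0,1)$.
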